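# Smooth Minimax Hedging under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how smoothly an optimal hedging algorithm can move its weights when losses arrive $D$ steps late. Replicated Hedge has the asymptotically minimax regret $\rho=\sqrt{(D+1)T\ln N/2}$, but its weights can jump across the simplex. Non-replicated Hedge has smooth weights, but $D+1$ becomes $2D+1$. We construct an algorithm that fills in the missing losses with their least favourable values. For every prior on expert sequences, its loss bound has exactly the constant $D+1$, while its weights stay close to the non-replicated ones. We then determine the price of moving at most $\varepsilon$ weight per step. It is zero above a threshold of order $\sqrt{(D+1)\ln N/T}$ and, for large pools, of order $\ln N/\varepsilon$ below it. For two experts, counting the newest loss $1+D/2$ times already gives the constant $D+1$, and we find the exact trade-off between the regret bound and the influence of a single loss.

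## 1. Introduction

We work in **decision-theoretic online learning** [2, 3]. At each of $T$ steps a learner distributes a unit weight among $N$ experts, and it is judged by its **regret** against the best expert or a sequence of experts. The standard algorithms are **Hedge** [2] and **Fixed Share** [4]. Under **delayed feedback**, the losses of a step become known only $D$ steps later.

**Replicated** algorithms run $D+1$ independent learners in turn. Weinberger and Ordentlich [5] proved that this is minimax optimal, and **BOLD** [6] extends it to variable delays. Replicated Hedge has regret at most $\sqrt{(D+1)T\ln N/2}$. The same constant, obtained by the same splitting of time, governs option hedging with delay [7].

**Non-replicated** algorithms give all revealed losses to one learner. Many of them achieve the optimal order of regret [1, 8–12], but their guarantees miss the optimal constant. The bound of Korotin, V'yugin and Burnaev [1] for their General Hedging algorithm $\mathcal G$ has $2D+1$ in place of $D+1$. So does the worst case of the bound for delayed Follow the Regularized Leader in [9]. One learner is known to lose nothing when losses arrive in disjoint **packs** [13], but a constant delay has no such structure.

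Korotin et al. point to two advantages of $\mathcal G$ over replication. It performs better on stochastic data, and its weights evolve **smoothly**, whereas the replicated weights in their plots resemble noise. This suggests a question:

> Is that noise necessary for minimax optimality? More generally, what is the smallest regret of an algorithm that moves at most $\varepsilon$ weight per step?

Slowly moving learners have been studied without delays [14, 15], and delays have been reduced to **movement costs** [11, 12]. These results concern the order of regret and do not separate the two approaches. To our knowledge, the constant $D+1$ has so far been attained only by replication.

**Our contributions are the following.**

1. We construct the **Completed Hedging algorithm** $\mathcal C$. It has the replicated constant $D+1$ for every prior and every horizon. Its weights are within a factor $e^{\pm\eta D}$ of those of $\mathcal G$, where $\eta$ is the learning rate (Theorem 1).
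2. We determine, up to absolute constants, the **price of a speed limit** and the speed at which this price vanishes (Theorem 2).
3. For **two experts**, we give a closed-form rule with constant $D+1$. We also find the exact curve along which the best constant falls from $2D+1$ to $D+1$ as one loss is allowed more influence (Theorem 3).

Several ingredients come from earlier work. Guessing unseen losses is the idea of **optimistic** learning [16, 9], where it pays off if the guesses are accurate. Here it improves the worst case. Maximizing a potential over unknown outcomes is in the spirit of **relaxations** [17]. The reduction from expert sequences to super experts is taken from [1]. Our lower bounds lengthen the constant blocks used in [5].

**The article is organized as follows.** Section 2 fixes the notation. Section 3 describes algorithm $\mathcal C$ and states the main theorems. Section 4 treats Hedge, Fixed Share and two experts. Section 5 contains the proofs, and Section 6 compares the algorithms. Standard tools are collected in Appendix A.

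## 2. Preliminaries

The pool is $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and $\Delta$ is the set of distributions on it. Products and exponentials of vectors are coordinatewise. We write
$$\operatorname{osc}(y)=\max_ny^n-\min_ny^n,\qquad \operatorname{TV}(w,w')=\tfrac12\|w-w'\|_1 .$$

At step $t$ the learner chooses $w_t\in\Delta$ and suffers $h_t=\langle w_t,l_t\rangle$, where $l_t\in[0,1]^N$. The vector $l_t$ is revealed at the end of step $t+D_t$. When $w_t$ is chosen, the **pending** steps are
$$\mathcal P_t=\{\tau<t:\ \tau+D_\tau\ge t\},$$
and the other earlier steps are **revealed**. We assume that $|\mathcal P_t|\le D$ for a known $D$, and we put $m=D+1$. The main case is the **constant delay** $D_t\equiv D$, in which $w_t$ depends on $l_1,\dots,l_{t-m}$. Losses with indices outside $\{1,\dots,T\}$ are zero.

Let $H_T=\sum_{t\le T}h_t$, $L_t=\sum_{\tau\le t}l_\tau$ and $R_T=H_T-\min_nL_T^n$. For a sequence $\sigma\in\mathcal N^T$, let $L_T^\sigma=\sum_tl_t^{\sigma_t}$.

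Given a prior $p$ on $\mathcal N^T$ and $\eta>0$, algorithm $\mathcal G(p)$ of [1] plays
$$g_t^n\propto\sum_{\sigma:\,\sigma_t=n}p(\sigma)\exp\Big(-\eta\sum_{\tau\text{ revealed}}l_\tau^{\sigma_\tau}\Big).\tag{1}$$
If $p$ is supported on constant sequences, this is **Delayed Hedge**. For a constant delay, Theorem 1 of [1] gives
$$H_T\le-\frac1\eta\ln\mathbb E_{\sigma\sim p}\,e^{-\eta L_T^\sigma}+\frac{\eta(2D+1)T}{8}.\tag{2}$$

An algorithm has **speed** at most $\varepsilon$ if $\operatorname{TV}(w_{t+1},w_t)\le\varepsilon$ for all $t$ and all losses. Let $R^*(\varepsilon)$ be the smallest worst-case regret of such an algorithm under constant delay $D$. Randomization does not help, since the mean weights have the same expected loss and no greater speed. The natural scales of regret and speed are
$$\rho=\sqrt{\frac{(D+1)T\ln N}{2}},\qquad \varepsilon_0=\sqrt{\frac{2(D+1)\ln N}{T}} .$$

## 3. Completed Hedging Algorithm

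### 3.1. Completions of the Missing Losses

For a positive vector $q$, not necessarily normalized, the **mixloss** at rate $\eta$ is
$$\operatorname{mix}_\eta(q,y)=-\frac1\eta\ln\langle q,e^{-\eta y}\rangle .$$
We use two rates: $\eta$, as in Delayed Hedge, and $\beta=(D+1)\eta$, as in each copy of replicated Hedge.

A **completion** at step $t$ is a list $Y=(y_1,\dots,y_{t-1})$ of vectors in $[0,1]^N$ with $y_\tau=l_\tau$ for every revealed $\tau$. Given a positive prior $p_0\in\Delta$, the **deficit** of a completion is
$$G_t(Y)=\sum_{\tau<t}\operatorname{mix}_\beta(w_\tau,y_\tau)-\operatorname{mix}_\eta\Big(p_0,\sum_{\tau<t}y_\tau\Big).\tag{3}$$
It measures how far the past decisions would be behind the prior mixture if $Y$ were the true losses.

### 3.2. The Algorithm

> **Algorithm $\mathcal C$.** Parameters: $p_0$, $\eta$, $D$. At each step $t$:
>
> 1. Find a completion $\hat Y$ that maximizes $G_t$.
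> 2. Play $w_t\propto p_0\exp\big(-\eta\sum_{\tau<t}\hat y_\tau\big)$.

The algorithm needs only the sum of the revealed losses and its own pending decisions. Although (3) is a difference of concave functions, Section 5.1 shows that $w_t$ is unique and solves a convex program with $O(N(D+1))$ variables.

For a prior $p$ on sequences, regard each $\sigma$ in its support as a **super expert** with losses $l_t^{\sigma_t}$. Algorithm $\mathcal C(p)$ runs $\mathcal C$ on the super experts and plays the marginal distribution of $\sigma_t$.

The range allowed for the missing losses is essential. If $[0,1]^N$ is replaced by $\{0\}$, the algorithm becomes Delayed Hedge. If it is replaced by $\mathbb R^N$ and the delay is constant, the algorithm becomes exactly replicated Hedge (Section 5.1). Replicated Hedge is therefore a single posterior whose guesses of the missing losses may be impossibly large. Restricting the guesses to possible values removes the large jumps and keeps the guarantee.

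### 3.3. Guarantees of Performance

**Theorem 1 (Loss bound and smoothness of $\mathcal C$).** *Let $p$ be any prior on $\mathcal N^T$, let $\eta>0$, and let $|\mathcal P_t|\le D$ for all $t$. Then $\mathcal C(p)$ has the following properties.*

*(i) Its total loss satisfies*
$$H_T\le-\frac1\eta\ln\mathbb E_{\sigma\sim p}\,e^{-\eta L_T^\sigma}+\frac{\eta(D+1)}8\sum_{t=1}^T\operatorname{osc}(l_t)^2 .\tag{4}$$

*(ii) For all $t$ and $n$, we have $e^{-\eta D}g_t^n\le w_t^n\le e^{\eta D}g_t^n$ and $\operatorname{TV}(w_t,g_t)\le\eta D/4$.*

*(iii) If $p$ is supported on constant sequences, then $\operatorname{TV}(w_{t+b},w_t)\le\eta(2D+b)/4$ for all $b\ge1$.*

Part (ii) transfers the stochastic performance of $\mathcal G$ to $\mathcal C$.

**Corollary 1.** *Let the loss vectors be i.i.d. with mean $\mu$ and independent of the delays. Then the pseudo-regret $\mathbb EH_T-T\min_n\mu^n$ of $\mathcal C(p)$ is at most $e^{\eta D}$ times that of $\mathcal G(p)$ with the same $\eta$.*

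*Proof.* The pseudo-regret equals $\sum_{t,n}\mathbb E[w_t^n]\,(\mu^n-\min_k\mu^k)$. All coefficients are nonnegative, so (ii) applies termwise. ∎

The tuned rate is $\eta=2\varepsilon_0/(D+1)$, for which $e^{\eta D}\to1$ whenever $\rho=o(T)$.

**Theorem 2 (Price of smoothness).** *Consider a constant delay $D$.*

*(a) If $\varepsilon\ge\varepsilon_0$, then $R^*(\varepsilon)\le\rho$.*

*(b) For every $\varepsilon>0$,*
$$R^*(\varepsilon)\le\rho+\frac{3\ln N}{4\varepsilon}.$$

*(c) Let $N,T,D,\varepsilon$ vary so that $N\to\infty$ and $\rho+\varepsilon^{-1}\ln N=o(T)$. Then*
$$R^*(\varepsilon)\ge(1-o(1))\left[\rho+\frac{\ln N}{16}\Big(\frac1\varepsilon-\frac4{\varepsilon_0}\Big)_+\right].$$

Note that $\varepsilon_0^{-1}\ln N=\rho/(D+1)$. In the regime of (c), this gives two conclusions.

- For fixed $D$, speed $\varepsilon_0$ suffices for asymptotic minimax optimality, while speed $c\varepsilon_0$ with a constant $c<1/4$ does not.
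- For $D\to\infty$, we have $R^*(\varepsilon)\sim\rho$ **if and only if** $D\varepsilon/\varepsilon_0\to\infty$.

Tuned Delayed Hedge has speed of order $\varepsilon_0/(D+1)$. Thus, for long delays, no algorithm within a constant factor of its speed is asymptotically optimal, but any unbounded factor is enough.

## 4. Examples

In this section the delay is constant and $p_0$ is uniform.

### 4.1. Exponential Weights under a Speed Limit (Hedge)

#### 4.1.1. Algorithm

Fix an integer $b\ge1$. Algorithm $\mathcal C_b$ runs $\mathcal C$ in an auxiliary game with $T+b-1$ steps, constant delay $D'=D+b-1$, and losses
$$\tilde l_i=\frac1b\sum_{t=i-b+1}^{i}l_t .$$
If $v_i$ are the auxiliary decisions, it plays
$$w_t=\frac1b\sum_{i=t}^{t+b-1}v_i .$$
This is admissible: for $i\le t+b-1$, the decision $v_i$ uses only losses with indices at most $i-D'-1\le t-D-1$.

#### 4.1.2. Regret Bound

We have $\sum_t\langle w_t,l_t\rangle=\sum_i\langle v_i,\tilde l_i\rangle$ and $\sum_i\tilde l_i=L_T$. Also,
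$$\sum_i\operatorname{osc}(\tilde l_i)^2\le\sum_i\operatorname{osc}(\tilde l_i)\le T.$$
Choose $\eta=2\varepsilon_0/(D+b)$. Theorem 1(i) gives
$$R_T\le\frac{(D+b)\ln N}{2\varepsilon_0}+\frac{\varepsilon_0T}4=\rho+\frac{(b-1)\ln N}{2\varepsilon_0}.\tag{5}$$
Since $w_{t+1}-w_t=(v_{t+b}-v_t)/b$, Theorem 1(iii) bounds the speed by
$$\frac{\eta(2D+3b-2)}{4b}\le\frac{3\varepsilon_0}{2b}.\tag{6}$$
For $b=1$, the left side of (6) is less than $\varepsilon_0$, which proves Theorem 2(a). Taking $b=\lceil3\varepsilon_0/(2\varepsilon)\rceil$ proves Theorem 2(b).

As an application, suppose that moving a unit of weight costs $\lambda$. Optimizing $\varepsilon$ in Theorem 2(b) bounds the regret plus the total movement cost by $\rho+\sqrt{3\lambda T\ln N}$. This is $(1+o(1))\rho$ whenever $\lambda=o(D)$.

### 4.2. Adaptive Exponential Weights (Fixed Share)

Theorem 1 covers the Fixed Share prior, but it uses exponentially many super experts. The following variant works directly with the $N$ experts.

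#### 4.2.1. Algorithm

Let $\alpha_k=1/k$. Define the usual unnormalized Fixed Share weights by
$$q_1=p_0,\qquad \tilde q_k=q_ke^{-\eta l_k},\qquad q_{k+1}=(1-\alpha_{k+1})\tilde q_k+\alpha_{k+1}\|\tilde q_k\|_1\,p_0 .$$
At step $t$, put $k=\max(1,t-D)$. Find a completion $\hat Y$ that maximizes
$$G_t^{\rm fs}(Y)=\sum_{\tau<t}\operatorname{mix}_\beta(w_\tau,y_\tau)-\operatorname{mix}_\eta\Big(q_k,\sum_{\tau=k}^{t-1}y_\tau\Big),$$
and play $w_t\propto q_k\exp\big(-\eta\sum_{\tau=k}^{t-1}\hat y_\tau\big)$.

#### 4.2.2. Regret Bound

**Proposition 1.** *Let $D\ge1$ and $\eta D\le1$. For every sequence $\sigma$ with $K$ switches,*
$$H_T-L_T^\sigma\le\frac{(K+1)\ln(NT)}\eta+\frac{\eta(D+1)T}8+D(1+2\ln T).$$
*Moreover, $\operatorname{TV}(w_{t+1},w_t)\le\eta(2D+1)/4+\alpha_{k+1}$, where $k=\max(1,t-D)$.*

Compared with the tracking bound of [1], the constant $2D+1$ becomes $D+1$ at an additive cost of $O(D\ln T)$.

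### 4.3. Two Experts

#### 4.3.1. Algorithm

For $N=2$, no optimization is needed. It is enough to give the newest revealed loss extra weight:
$$w_t\propto\exp\Big(-\eta\big(L_{t-D-1}+\tfrac D2\,l_{t-D-1}\big)\Big).\tag{7}$$
This rule stores two numbers. By Lemma 3, its speed is at most $\eta(D+1)/4$.

#### 4.3.2. Regret Bound

For two experts we can give an exact answer to a companion question about robustness. Say that an algorithm has **influence** at most $\theta$ if, for any two loss sequences and every $t$,
$$\operatorname{TV}(w_t,w_t')\le\theta\sum_\tau\operatorname{osc}(l_\tau-l'_\tau).$$
Delayed Hedge has influence $\eta/4$. Replicated Hedge, with rate $\beta$ in each copy, has influence $(D+1)\eta/4$. For $\kappa>1$, define
$$C_D(\kappa)=\max_{B\in\mathbb Z,\ B\ge D+1}\left[B-\kappa\,\frac{(B-D)(B-D-1)}B\right].\tag{8}$$

**Theorem 3 (Exact trade-off for two experts).** *Let $N=2$, $D\ge1$, $\eta>0$ and $\kappa>1$.*

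*(a) An explicit average of rules (7) with delays $k\ge D$ has influence at most $\kappa\eta/4$ and satisfies*
$$H_T\le\operatorname{mix}_\eta(p_0,L_T)+\frac{\eta\,C_D(\kappa)\,T}8\quad\text{for all }T.$$
*For $\kappa\ge1+D/2$, this average is rule (7) itself and $C_D(\kappa)=D+1$.*

*(b) There is an algorithm with influence at most $\kappa\eta/4$ for which, with $C=C_D(\kappa)$,*
$$R_T\le\frac1{2\eta}+\frac{\eta\,C\,T}8\quad\text{for all }T.\tag{9}$$

*(c) Conversely, suppose that an algorithm with influence at most $\kappa\eta/4$ satisfies (9) with some $C\ge0$. Let $B$ attain the maximum in (8). Then $C\ge C_D(\kappa)-\eta^2B^3/4$. If $2/\eta$ is a multiple of $B$, then $C\ge C_D(\kappa)$.*

As $\kappa\downarrow1$, the constant $C_D(\kappa)$ tends to the value $2D+1$ in (2). For fixed $\kappa$ and $D\to\infty$,
$$C_D(\kappa)/D\to2\kappa-2\sqrt{\kappa(\kappa-1)}.$$
For example, doubling the permitted influence lowers the constant from about $2D$ to about $1.17D$.

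## 5. Proof of Performance

We first prove a one-step inequality and derive Theorem 1 and Proposition 1 from it. We then prove Theorem 2(c) and Theorem 3.

### 5.1. One Step of the Algorithm

**Lemma 1.** *Let $q$ be a positive vector, let $v_1,\dots,v_k\in\Delta$ be positive with $0\le k\le D$, and let $\beta=(D+1)\eta$. Suppose that $\hat Y$ maximizes*
$$G(Y)=\sum_{i=1}^k\operatorname{mix}_\beta(v_i,y_i)-\operatorname{mix}_\eta\Big(q,\sum_{i=1}^ky_i\Big)$$
*over $y_1,\dots,y_k\in[0,1]^N$. Let $w\propto q\exp(-\eta\sum_i\hat y_i)$. Then, for every such $Y$ and every vector $y$,*
$$\operatorname{mix}_\beta(w,y)+\sum_{i=1}^k\operatorname{mix}_\beta(v_i,y_i)-\operatorname{mix}_\eta\Big(q,\ y+\sum_{i=1}^ky_i\Big)\le G(\hat Y).\tag{10}$$

*Proof.* **Step 1. A joint minimization.** For $u\in\Delta$, put
$$J(u,Y)=\frac1\eta\operatorname{KL}(u\|q)+\sum_i\big[\langle u,y_i\rangle-\operatorname{mix}_\beta(v_i,y_i)\big],\qquad\Phi(u)=\min_YJ(u,Y).$$
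By (A.2), $\min_uJ(u,Y)=-G(Y)$, and for $Y=\hat Y$ the minimum is attained at $w$. Hence $w$ minimizes $\Phi$, and $\Phi(w)=-G(\hat Y)$.

**Step 2. Convexity.** Let $\mathcal B(v)$ be the set of distributions proportional to $ve^{-\beta y}$ for some $y\in[0,1]^N$. Equivalently,
$$\mathcal B(v)=\Big\{x\in\Delta:\ \frac{x^n}{v^n}\le e^\beta\,\frac{x^{n'}}{v^{n'}}\ \text{ for all }n,n'\Big\}.$$
This set is compact and convex. Identity (A.1) gives
$$\beta\Phi(u)=(D+1)\operatorname{KL}(u\|q)-\sum_i\operatorname{KL}(u\|v_i)+\sum_i\min_{x\in\mathcal B(v_i)}\operatorname{KL}(u\|x).\tag{11}$$
Each minimum in (11) is convex in $u$, because relative entropy is jointly convex. Each of the other divergences equals $\sum_nu^n\ln u^n$ plus a linear function of $u$. Therefore
$$\Psi(u)=\beta\Phi(u)-\operatorname{KL}(u\|w)$$
is the sum of $(D-k)\sum_nu^n\ln u^n$, a linear function and $k$ convex functions. Since $k\le D$, it is convex.

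**Step 3. Paying for the new decision.** Let $u_\delta=w+\delta(u-w)$ for $0<\delta\le1$. Since $w$ is positive and minimizes $\Phi$,
$$\Psi(u_\delta)-\Psi(w)\ge-\operatorname{KL}(u_\delta\|w)=-O(\delta^2).$$
By convexity, the left side is at most $\delta(\Psi(u)-\Psi(w))$. Letting $\delta\downarrow0$ gives $\Psi(u)\ge\Psi(w)$, that is,
$$\Phi(u)\ge\Phi(w)+\frac1\beta\operatorname{KL}(u\|w).\tag{12}$$
By (A.2), $\langle u,y\rangle-\operatorname{mix}_\beta(w,y)\ge-\beta^{-1}\operatorname{KL}(u\|w)$. Adding this to (12) and using $J\ge\Phi$, we obtain
$$J(u,Y)+\langle u,y\rangle-\operatorname{mix}_\beta(w,y)\ge-G(\hat Y).$$
Minimizing over $u$ with (A.2) proves (10). ∎

By (12), $w$ is the unique minimizer of the convex function (11). This is the convex program mentioned in Section 3.2.

Formula (11) also gives the connection with replication. If the missing losses range over $\mathbb R^N$, its last sum disappears. For a constant delay, the stationarity condition is then
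$$(m-|\mathcal P_t|)\ln w_t+\sum_{\tau\in\mathcal P_t}\ln w_\tau=m\ln p_0-\beta L_{t-m}+\text{const}.$$
Thus $w_1=\dots=w_m=p_0$. Subtracting consecutive equations gives $w_t\propto w_{t-m}e^{-\beta l_{t-m}}$, which is replicated Hedge.

### 5.2. Bound for Algorithm $\mathcal C$

*Proof of Theorem 1.* **Step 1. A prior on fixed experts.** Let $\Gamma_t=\max_YG_t(Y)$, so that $\Gamma_1=0$. At step $t$, apply Lemma 1 with the pending decisions as the $v_i$ and with
$$q=p_0\exp\Big(-\eta\sum_{\tau\text{ revealed}}l_\tau\Big).$$
The function $G$ differs from $G_t$ by a constant. Every completion at step $t+1$ consists of a completion at step $t$ and one further vector. Hence (10) gives $\Gamma_{t+1}\le\Gamma_t$.

The true losses form a completion at step $T+1$, so
$$\sum_{t=1}^T\operatorname{mix}_\beta(w_t,l_t)\le\operatorname{mix}_\eta(p_0,L_T).$$
Hoeffding's inequality (A.3) now yields (i).

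Next, $w_t\propto g_te^{-\eta Z}$, where $Z=\sum_{\tau\in\mathcal P_t}\hat y_\tau\in[0,D]^N$. Lemma 3 yields (ii).

Finally, the completions chosen at steps $t$ and $t+b$ agree on all steps revealed before $t$. On each step of $\mathcal P_t$ they differ by a vector in $[-1,1]^N$. The later completion also has $b$ additional vectors in $[0,1]^N$. Their sums therefore differ by a vector of oscillation at most $2D+b$, and Lemma 3 yields (iii).

**Step 2. An arbitrary prior.** Apply Step 1 to the super experts. Passing to the marginal of $\sigma_t$ preserves the learner's loss, and the super experts' losses have oscillation at most $\operatorname{osc}(l_t)$. This proves (i).

By (1), $g_t$ is the same marginal of Delayed Hedge on the super experts. Marginalization preserves two-sided ratio bounds and does not increase total variation. This proves (ii). ∎

### 5.3. Bound for Fixed Share

*Proof of Proposition 1.* Apply Lemma 1 with $q=q_k$. For $t\le D$, it gives $\max G^{\rm fs}_{t+1}\le\max G^{\rm fs}_t$ as before. For $t>D$, we must also replace $\tilde q_k$ by $q_{k+1}$. For every $Z\in[0,D]^N$,
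$$\langle q_{k+1},e^{-\eta Z}\rangle\le\big(1+\alpha_{k+1}(e^{\eta D}-1)\big)\langle\tilde q_k,e^{-\eta Z}\rangle .$$
So this replacement raises the maximal deficit by at most $\alpha_{k+1}(e^{\eta D}-1)/\eta\le2D\alpha_{k+1}$. Summing over the game gives, with $k=\max(1,T+1-D)$,
$$\sum_{t=1}^T\operatorname{mix}_\beta(w_t,l_t)\le\operatorname{mix}_\eta\Big(q_k,\sum_{\tau=k}^Tl_\tau\Big)+2D\ln T .$$

The mixture on the right runs over sequences that follow the Fixed Share prior up to step $k$ and are constant afterwards. Keep only the sequence that agrees with $\sigma$ up to step $k$. Its loss is at most $L_T^\sigma+D$. By [1, Lemma 3], a sequence of length at most $T$ with at most $K$ switches has Fixed Share probability at least $(NT)^{-(K+1)}$. Together with (A.3), this proves the regret bound.

For the speed, let $f_k=q_k/\|q_k\|_1$, now with $k=\max(1,t-D)$. Lemma 3 gives
$$\operatorname{TV}(w_t,f_k)\le\frac{\eta D}4,\qquad\operatorname{TV}(f_{k+1},f_k)\le\frac\eta4+\alpha_{k+1}.$$
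The triangle inequality completes the proof. ∎

### 5.4. Lower Bound under a Speed Limit

*Proof of Theorem 2(c).* **Step 1. Blocks longer than the delay.** Fix an integer $j\ge0$, and put $B=m+j$ and $M=\lfloor T/B\rfloor$. In each of $M$ consecutive blocks of length $B$, repeat one vector $\xi$ drawn uniformly from $\{0,1\}^N$. Different blocks are independent, and the remaining losses are zero.

The first $m$ decisions in a block are independent of its vector $\xi$, so each has expected loss $1/2$. The $(m+i)$-th decision is within total variation $i\varepsilon$ of the $m$-th, so its expected loss is at least $1/2-i\varepsilon$. Consequently,
$$R^*(\varepsilon)\ge\frac B2\,\mathbb E\max_nW_M^n-\frac TB\cdot\frac{\varepsilon j(j+1)}2,\tag{13}$$
where $W^1,\dots,W^N$ are independent simple symmetric random walks.

**Step 2. Choice of the block length.** Put
$$s=\frac{2\varepsilon_0}\varepsilon,\qquad r=\sqrt{\frac Bm},\qquad\zeta=\frac jr .$$
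If $s\le8$, take $j=0$. Otherwise, note that $\zeta$, as a function of $j$, starts at zero, is unbounded, and has increments at most one. We may therefore choose $j$ so that $s/8-1\le\zeta\le s/8$.

Since $r-1=j/(m(r+1))$, in both cases
$$\frac{\zeta}{2m}\le r-1\le\frac\zeta m\le\frac s{8m}.\tag{14}$$
It follows that $r\rho\le\rho+\ln N/(4\varepsilon)=o(T)$. As $B\ln N/T=2(r\rho/T)^2$, we get $M/\ln N\to\infty$. Using Lemma 4 and $\varepsilon T=4\rho/s$, we turn (13) into
$$\frac{R^*(\varepsilon)}\rho\ge r-\frac{2j(j+1)}{smr^2}-o(r).$$

For $s>8$, the bounds (14) and $(j+1)/r\le\zeta+1$ give
$$r-\frac{2j(j+1)}{smr^2}\ \ge\ 1+\frac{2\zeta\,(s/4-1-\zeta)}{sm}\ \ge\ 1+\frac{s-8}{32m}.$$
The last inequality holds because the middle expression is concave in $\zeta$ and equals the right side at both ends of $[s/8-1,\,s/8]$. For $s\le8$, the left side equals $1$.

Finally, (14) gives $r\le4\big(1+(s-8)_+/(32m)\big)$, so the term $o(r)$ is a relative error $o(1)$. The claim follows from
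$$\frac{\rho\,(s-8)}{32m}=\frac{\ln N}{16}\Big(\frac1\varepsilon-\frac4{\varepsilon_0}\Big).\qquad∎$$

### 5.5. Bounds for Two Experts

Put $z_t=l_t^2-l_t^1\in[-1,1]$, $S_t=\sum_{\tau\le t}z_\tau$ and $x_t=w_t^1-w_t^2$. Then
$$h_t=\frac{l_t^1+l_t^2}2-\frac{x_tz_t}2,\qquad 2R_T=|S_T|-\sum_{t=1}^Tx_tz_t.\tag{15}$$
The next lemma uses a potential that depends on both the observed sum and the true sum, in the manner of Burkholder's method (see [18]).

**Lemma 2.** *Let $F:\mathbb R\to\mathbb R$ be convex with $\gamma$-Lipschitz derivative, and let $x_t=F'\big(S_{t-m}+\frac D2z_{t-m}\big)$. Then, for every $T$,*
$$F(S_T)-F(0)-\sum_{t=1}^Tx_tz_t\le\frac{\gamma(D+1)T}2 .$$

*Proof.* Define
$$U_t=2F\Big(\frac{S_{t-m}+S_t}2\Big)-F(S_{t-m}).$$
We first show that
$$U_t-U_{t-1}-x_tz_t\le\gamma m/2.\tag{16}$$
Write $a=z_{t-m}$, $c=z_t$ and $u=S_{t-1}-S_{t-m}\in[-D,D]$. After translating the argument of $F$ by $S_{t-m}$, the left side of (16) is
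$$2F\Big(\frac{u+c}2\Big)-2F\Big(\frac{u-a}2\Big)-F(0)+F(-a)-c\,F'\Big(\frac{Da}2\Big).$$
This is convex in $c$, so we may take $c=\pm1$. By reflecting $F$ and changing the signs of $a,c,u$, we may take $c=1$. The expression is then nondecreasing in $u$, because $u+1\ge u-a$. It remains to bound $\Lambda[F]$, where
$$\Lambda[\phi]=2\phi\Big(\frac{D+1}2\Big)-2\phi\Big(\frac{D-a}2\Big)-\phi(0)+\phi(-a)-\phi'\Big(\frac{Da}2\Big).$$

We claim that $\Lambda[\phi]\ge0$ for every differentiable convex $\phi$. If $a\ge0$, then
$$\Lambda[\phi]=\int_0^1\Big[\phi'\Big(\frac{D+v}2\Big)-\phi'\Big(\frac{Da}2\Big)\Big]dv+\int_0^a\Big[\phi'\Big(\frac{D-v}2\Big)-\phi'(-v)\Big]dv .$$
If $a<0$, then
$$\Lambda[\phi]=\int_{|a|}^1\Big[\phi'\Big(\frac{D+v}2\Big)-\phi'\Big(\frac{Da}2\Big)\Big]dv+\int_0^{|a|}\Big[\phi'(v)-\phi'\Big(\frac{Da}2\Big)\Big]dv .$$
All four integrands are nonnegative, which proves the claim.

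Apply it to the convex function $\phi(y)=\gamma y^2/2-F(y)$. We obtain
$$\Lambda[F]\le\gamma\Lambda[y^2/2]=\gamma\Big(\frac D2+\frac{1+a^2}4\Big)\le\frac{\gamma m}2,$$
which proves (16).

It remains to handle the two ends of the game. Let $k=\min(m,T)$. For $t\le k$ we have $x_t=F'(0)$. Also, $|S_k|\le k$ and $|S_T-S_{T-m}|\le k$. Smoothness of $F$ gives
$$U_k-F(0)-\sum_{t\le k}x_tz_t\le\frac{\gamma k^2}4,\qquad F(S_T)-U_T\le\frac{\gamma k^2}4 .$$
Add these inequalities and (16) for $k<t\le T$. The total is at most $\gamma k^2/2+\gamma m(T-k)/2\le\gamma mT/2$. ∎

*Proof of Theorem 3.* **Step 1. Averaging over longer delays.** For $k\ge D-1$, put
$$Q_k=\kappa\Big(1-\frac{D(D+1)}{(k+1)(k+2)}\Big),\qquad P_k=\min(1,Q_k).$$
The sequence $Q_k$ increases from $0$ towards $\kappa>1$. Hence $\pi_k=P_k-P_{k-1}$, $k\ge D$, is a probability distribution with finite support. For $F$ as in Lemma 2 with $|F'|\le1$ and $\gamma=\eta/2$, play
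$$x_t=\sum_{k\ge D}\pi_k\,F'\Big(S_{t-k-1}+\frac k2z_{t-k-1}\Big).\tag{17}$$
The Lipschitz constant of $x_t$ in $z_{t-k-1}$ is at most
$$\gamma\Big(P_k+\frac k2\pi_k\Big)\le\gamma\Big(Q_k+\frac k2(Q_k-Q_{k-1})\Big)=\gamma\kappa .$$
Since $\operatorname{TV}(w_t,w_t')=|x_t-x_t'|/2$, the influence is at most $\kappa\eta/4$.

Let $c_B$ be the bracket in (8). Then $c_{D+1}=D+1$, and the difference $c_{B+1}-c_B=1-Q_{B-1}$ decreases in $B$. Therefore
$$C_D(\kappa)=D+1+\sum_{k\ge D}(1-Q_k)_+=\sum_{k\ge D}\pi_k(k+1).$$
Averaging Lemma 2 over the delays $k$ gives
$$F(S_T)-F(0)-\sum_tx_tz_t\le\frac{\eta\,C_D(\kappa)\,T}4.\tag{18}$$

**Step 2. Choice of the potential.** For (a), take $F(S)=\frac2\eta\ln\cosh\frac{\eta S}2$. Each term in (17) is then rule (7) with delay $k$, and
$$\operatorname{mix}_\eta(p_0,L_T)=\tfrac12\big(L_T^1+L_T^2-F(S_T)\big).$$
So (15) and (18) give the bound in (a). If $\kappa\ge1+D/2$, then $Q_D=2\kappa/(D+2)\ge1$, and hence $\pi_D=1$.

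For (b), put $A=2/\eta$. Take $F(S)=(S^2+A^2)/(2A)$ for $|S|\le A$, and $F(S)=|S|$ otherwise. Then $F(S)\ge|S|$ and $F(0)=1/\eta$, so (15) and (18) give (9).

**Step 3. The converse.** Let $j=B-m$ and $A'=B\lceil A/B\rceil$. In successive blocks of length $B$, let $z_t$ equal an independent uniform sign, with $l_t=\big(\frac{1-z_t}2,\frac{1+z_t}2\big)$. Stop at the end of the first block at which $|S_t|=A'$. The expected number of blocks is $(A'/B)^2$.

Condition on the previous blocks. In the first $m$ steps of a block, $\mathbb E[x_tz_t]=0$. At its $(m+i)$-th step, the learner has seen $i$ losses of the block. Reversing the sign of the block therefore changes $x_t$ by at most $\kappa\eta i$, so $\mathbb E[x_tz_t]\le\kappa i/A$.

Bound (9) holds on every sequence at every time, and in particular at the stopping time. Taking expectations in (15) gives
$$A'-\frac{A'^2}{B^2}\cdot\frac{\kappa j(j+1)}{2A}\le\frac A2+\frac C{2A}\cdot\frac{A'^2}B .$$
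Rearranging,
$$C\ge B-\frac{\kappa j(j+1)}B-B\Big(1-\frac A{A'}\Big)^2=C_D(\kappa)-B\Big(1-\frac A{A'}\Big)^2 .$$
We always have $0\le1-A/A'\le\eta B/2$, and $A'=A$ if $A$ is a multiple of $B$. This proves (c). ∎

## 6. Discussion

The table collects the guarantees of the tuned algorithms for a constant delay.

| Algorithm | Regret bound | Speed |
|---|---|---|
| Delayed Hedge [1] | $\sqrt{\frac{2D+1}{D+1}}\,\rho$ | of order $\varepsilon_0/(D+1)$ |
| Replicated Hedge [5, 6] | $\rho$ | up to $1$ |
| $\mathcal C$ | $\rho$ | at most $\varepsilon_0$ |
| $\mathcal C_b$ | $\big(1+\frac{b-1}{2(D+1)}\big)\rho$ | at most $\frac{3\varepsilon_0}{2b}$ |

The weaknesses in the first two rows are real. For replicated Hedge with $D\ge1$, let two consecutive copies see different perfect experts. The total variation between consecutive weights then tends to one. For Delayed Hedge, we include the following adaptation of an argument of Gravin, Peres and Sivan [19].

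**Proposition 2.** *Fix $D$ and an even $N$. For any learning rates $\eta=\eta(T)$, the worst-case regret of Delayed Hedge with the uniform prior is at least $(1-o(1))\sqrt{(2D+1)T\ln N/2}$ as $T\to\infty$.*

*Proof.* Fix an integer $P>2D$ and split the pool into halves. For $P$ steps, give the halves losses $0$ and $1$. Then exchange these losses for $P$ steps. With $\psi(k)=\tanh(\eta k/2)$, formula (15), applied to the two halves, shows that each repetition after the first adds
$$\frac12\psi(P)+\sum_{k=1}^D\big[\psi(P-k)-\psi(k)\big]$$
to the regret.

Let $M=\lceil T^{3/4}\rceil$. Use as many repetitions as fit in $T-M-D$ steps, then zero losses until step $T-M$. In the last $M$ steps, expert 1 has loss $0$ and all others have loss $1$. The delay only increases the learner's loss in this phase, so that loss is at least the mixloss
$$-\frac1\eta\ln\Big(\frac1N+\frac{N-1}Ne^{-\eta M}\Big).$$

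Pass to a subsequence on which $\eta\sqrt T$ has a limit in $[0,\infty]$. If the limit is $0$, the last phase contributes $\omega(\sqrt T)$. If it is $\infty$, the periodic phase does. Otherwise, the regret is at least
$$(1-o(1))\Big[\frac{\ln N}\eta+\frac{\eta T}8\Big(2D+1-\frac{2D(D+1)}P\Big)\Big].$$
Minimize over $\eta$ and let $P\to\infty$. ∎

The simple rule (7) cannot replace algorithm $\mathcal C$ for larger pools. Take $N=3$ and $D=1$, and repeat the losses
$$(1,0,0),\ (1,1,0),\ (0,1,0),\ (0,1,1),\ (0,0,1),\ (1,0,1).$$
Every expert loses $3$ per period. Under the uniform distribution on experts, the covariances of $l_t$ with $L_{t-2}+l_{t-2}/2$ sum to $-5/3$ over each period after the first. Rule (7) therefore loses $3+\frac53\eta+O(\eta^2)$ per period, whereas (4) allows only $3+\frac32\eta$.

## 7. Conclusion

The noise in replicated weights is not needed for minimax optimality. Playing the posterior under the least favourable completion of the missing losses gives the replicated constant $D+1$ with smooth weights (Theorem 1). Smoothness is free down to a speed of order $\varepsilon_0$ and, for large pools, costs order $\ln N/\varepsilon$ below it (Theorem 2). For two experts, the constants $2D+1$ and $D+1$ are the two ends of an exact trade-off with the influence of one loss (Theorem 3).

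Two questions remain open. The lower bound in Theorem 2 is asymptotic and leaves a gap between the coefficients $1/16$ and $3/4$, so the exact price of a speed limit is unknown. Also, algorithm $\mathcal C$ solves a convex program at every step. We do not know whether a smooth algorithm with $O(N)$ time and memory per step can satisfy (4) against $N\ge3$ fixed experts.

## Appendix A. Math Tools

**Gibbs' identity.** For $u\in\Delta$ and a positive vector $q$, let $\operatorname{KL}(u\|q)=\sum_nu^n\ln(u^n/q^n)$. If $x\in\Delta$ is proportional to $qe^{-\eta y}$, direct substitution gives
$$\langle u,y\rangle-\operatorname{mix}_\eta(q,y)=\frac1\eta\big[\operatorname{KL}(u\|x)-\operatorname{KL}(u\|q)\big].\tag{A.1}$$
Consequently,
$$\operatorname{mix}_\eta(q,y)=\min_{u\in\Delta}\Big[\langle u,y\rangle+\frac1\eta\operatorname{KL}(u\|q)\Big],\tag{A.2}$$
and the minimum is attained at $u=x$.

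**Hoeffding's inequality** [3]. For $w\in\Delta$ and $\beta>0$,
$$\langle w,y\rangle\le\operatorname{mix}_\beta(w,y)+\frac\beta8\operatorname{osc}(y)^2.\tag{A.3}$$

**Lemma 3.** *Let $w,w'\in\Delta$ satisfy $w'\propto we^{-\eta y}$ with $\operatorname{osc}(y)\le c$. Then $e^{-\eta c}w\le w'\le e^{\eta c}w$ and $\operatorname{TV}(w,w')\le\eta c/4$.*

*Proof.* The ratio bound is immediate. The second bound is Lemma 1 of [1]. Indeed, (A.1) and (A.3) give $\operatorname{KL}(w\|w')\le\eta^2c^2/8$, and Pinsker's inequality states that $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$. ∎

**Lemma 4.** *Let $W^1,\dots,W^N$ be independent simple symmetric random walks. If $N\to\infty$ and $M/\ln N\to\infty$, then*
$$\mathbb E\max_nW_M^n\ge(1-o(1))\sqrt{2M\ln N}.$$

*Proof.* The moderate deviation principle [20, Theorem 3.7.1] gives
$$\ln\mathbb P\big(W_M^1\ge x\sqrt M\big)\sim-x^2/2$$
whenever $x\to\infty$ and $x=o(\sqrt M)$. Take $x=\sqrt{2(1-\delta)\ln N}$ with a fixed $\delta\in(0,1)$. This probability is then $N^{-1+\delta+o(1)}$, so the maximum is at least $x\sqrt M$ with probability tending to one. The negative part of the maximum has expectation at most $\mathbb E|W_M^1|\le\sqrt M$. Letting $\delta\downarrow0$ completes the proof. ∎
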